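# Stopping Lines Are Optimal up to a Universal Constant for Increasing Submodular Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article compares two ways of stopping a branching diffusion process. Under a stopping line, each particle is halted on the basis of its own history and that of its ancestors. Under a coordinated rule, a planner halts particles individually while observing the whole population. We consider non-interacting particles, possibly in a random environment that all of them observe. We prove that every coordinated rule is imitated by an explicit randomized stopping line that earns at least one eighth of its expected reward, simultaneously for all nonnegative increasing submodular rewards of the stopped population. The constant does not depend on the motion, the reproduction law or the horizon. For bounded rewards, the same guarantee is approached by solving finitely many one-particle stopping problems. These results hold for a general class of branching systems, over which the factor 8 cannot be lowered below $(3+\sqrt5)/2$. The phenomenon is specific to stopping. For controlled populations with $n$ generations and finitely many particles, noise values and actions, the exact worst-case fraction is the probability that a critical Poisson Galton–Watson process survives $n$ generations.

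**MSC Classification:** 60G40, 60J80, 60E15, 93A14, 93E20.

**Keywords:** optimal stopping, branching diffusion process, stopping line, submodular reward, decentralized control, maximal inequality.

## 1 Introduction

Branching diffusions go back to Skorokhod (1964) and Ikeda et al. (1968). They model populations whose members move at random, die and leave offspring. Their optimal control was developed by Üstünel (1981), Nisio (1985) and Claisse (2018), among others.

Kharroubi and Ocello (2024) study their optimal stopping and contrast two points of view. One can treat the population as a single process, or one can let each individual decide when to stop. They take the second view and optimize over *stopping lines* (Chauvin, 1991), in which a particle uses only the history of its lineage. Their reward is a product over the stopped particles, a form chosen to separate the subtrees and to lead to an obstacle problem in finite dimension.

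Many natural objectives are not products. Examples are the utility of a total harvest, the largest payoff collected, and the area covered by the stopped particles. For such objectives, the worth of stopping one particle depends on what happens on every other branch. A planner who watches all the branches can exploit this, but faces a problem on the space of configurations, as in the control problems of Ocello (2026). This raises a basic question about stopping lines: *how much is lost by letting each particle decide from its ancestry alone?*

The three objectives above are increasing and submodular, that is, they have diminishing returns. The closest result that we know for such rewards concerns $n$ agents who each take one decision after observing a private type. Fujii (2025) shows that they can secure a fraction $1-1/\mathrm e$ of the planner's value when the types are independent. His proof rests on the correlation gap of Calinescu et al. (2007) and Agrawal et al. (2012). For correlated types, he shows that the worst-case fraction is of order $n^{-1/2}$. In a branching population the types are strongly correlated and their number is unbounded. Moreover, a particle that stops removes all its descendants.

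We prove that the loss is nevertheless bounded by a universal constant, provided that the particles do not interact and that any common environment is observed. Given the planner's rule, each particle stops with half of the probability that this rule assigns to it, conditionally on its ancestry. The resulting line earns at least $1/8$ of the planner's expected reward, for all nonnegative increasing submodular rewards at once. No regularity of the reward, discounting or moment condition is required. For bounded rewards we also construct a line without knowing the planner's rule. Roughly speaking, a particle stops when its marginal reward is twice that of its progeny.

We then identify the limits of this principle, using examples on finite trees. The best constant is at least $(3+\sqrt5)/2$. There is no constant if the particles forget their ancestors, or if the reward is merely subadditive. Nor is there one if the particles are controlled instead of stopped. For finite control problems we compute the worst-case loss exactly, and it grows linearly with the number of generations. We do not determine the best constant for stopping.

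The main tool is a maximal inequality of Doob type for submodular functions, applied along a depth-first exploration of the genealogy. Several ingredients come from earlier work. Reading a tree from left to right is the device by which Benjamini et al. (1995) recover the capacity estimate of Lyons (1992). Random times are projected on the present state, to estimate hitting probabilities, in Fitzsimmons and Salisbury (1989). The greedy selection in our maximal inequality is that of Nikolakaki et al. (2021), applied to conditionally independent copies as in decoupling theory (de la Peña and Giné, 1999). Halving selection probabilities is familiar from prophet inequalities (Alaei, 2014), and exchanging only for a doubled gain from streaming algorithms (Chakrabarti and Kale, 2015). A loss proportional to the depth of a tree appears in the rounding scheme of Garg et al. (2000).

Section 2 describes the branching systems, and Section 3 introduces the two stopping problems. Section 4 states the comparison theorems, and Section 5 states the results on their sharpness. Sections 6 and 7 contain the proofs.

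## 2 Branching systems formulation

**Notations.** Let $\mathcal I=\{\varnothing\}\cup\bigcup_{n\ge1}\mathbb N^n$ be the set of Ulam–Harris labels, and let $|i|$ be the generation of $i$. We write $j\prec i$ if $j$ is a strict ancestor of $i$, and $j\preceq i$ if equality is allowed. The symbol $<$ denotes the lexicographic order, in which ancestors precede their descendants. A *subtree* is a nonempty subset of $\mathcal I$ that contains the ancestors of its elements.

Fix a Polish space $\mathcal X$ and set $\mathcal Y=\mathcal I\times\mathbb R_+\times\mathcal X$. Let $\mathcal N$ be the set of finite sums of Dirac masses on $\mathcal Y$. We add a cemetery point $\partial$, with $\delta_\partial=0$, and put $\mathcal Y_\partial=\mathcal Y\cup\{\partial\}$.

**Particles and environment.** Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions. It carries an adapted càdlàg process $\Xi$ with values in a Polish space. This is the *environment*, which may be constant.

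Particle $i$ has a birth time $b_i$, a death time $d_i\ge b_i$, a number of children $N_i$, and a state $X^i_t\in\mathcal X$ for $t\in[b_i,d_i)$. We have $b_\varnothing=0$, and $b_{i\ell}=d_i$ for $\ell<N_i$. Particles that are never born have $b_i=d_i=\infty$. Taking $d_\varnothing=0$ allows several initial particles.

The *record* $\Lambda^i_t$ equals "unborn" before $b_i$, equals $X^i_t$ on $[b_i,d_i)$, and equals $(\text{dead},N_i)$ afterwards. It is assumed to be càdlàg and $\mathbb F$-adapted. We set
$$Y^i_t=(i,t,X^i_t)\quad\text{for }t\in[b_i,d_i),\qquad Y^i_t=\partial\quad\text{for all other }t\in[0,\infty].$$
The *ancestral filtration* $\mathbb H^i=(\mathcal H^i_t)_{t\ge0}$ is the usual augmentation of the filtration generated by $\Xi$ and $(\Lambda^j)_{j\preceq i}$.

**Assumption 1.**

1. There are random elements $W^i$, $i\in\mathcal I$, independent of one another and of $\Xi$, such that $\Lambda^i$ is a measurable function of $\Xi$, $(\Lambda^j)_{j\prec i}$ and $W^i$.
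2. For all $i$ and $t$, the $\sigma$-algebras $\mathcal F_t$ and $\mathcal H^i_\infty$ are conditionally independent given $\mathcal H^i_t$.

The first condition says that the particles do not interact. The second says that watching the whole population gives no additional information about the future of a lineage. A model satisfying Assumption 1 is called a *branching system*.

**Branching diffusions.** In the model of Kharroubi and Ocello (2024), particles follow an SDE in $\mathbb R^d$ with Lipschitz coefficients. They die at a bounded, position-dependent rate and reproduce according to a position-dependent law. Condition 1 holds with $W^i$ the Brownian motion and Poisson measure that drive particle $i$. After time $t$, a lineage is a function of its past and of noise increments independent of $\mathcal F_t$, which gives condition 2. The same argument applies when the SDE is also driven by a common Brownian motion $\Xi$.

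## 3 The optimal stopping problems

### 3.1 Stopping lines and coordinated rules

A random time is *admissible for $i$* if it belongs a.s. to $[b_i,d_i)\cup\{\infty\}$. The value $\infty$ means that the particle is not stopped.

**Definition 1.** A *coordinated rule* is a family $\tau=(\tau_i)_{i\in\mathcal I}$ of admissible $\mathbb F$-stopping times with the line property
$$j\prec i\ \text{ and }\ \tau_j<\infty\quad\Longrightarrow\quad\tau_i=\infty .$$
It is a *stopping line* if each $\tau_i$ is an $\mathbb H^i$-stopping time.

Let $(U_i)_{i\in\mathcal I}$ be independent uniform variables on $(0,1)$, defined on an extension of the space and independent of everything else. In a *randomized stopping line*, particle $i$ may also use $(U_j)_{j\preceq i}$.

Any family $\theta=(\theta_i)$ of admissible times *generates* a family $\rho$ with the line property:
$$\rho_i=\theta_i\ \text{ if }\theta_j=\infty\text{ for all }j\prec i,\qquad\rho_i=\infty\ \text{ otherwise}.$$
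For $j\prec i$, the events $\{\theta_j=\infty\}$ and $\{\theta_j>t\}$ agree on $\{b_i\le t\}$. Hence $\rho$ is a stopping line if each $\theta_i$ is an $\mathbb H^i$-stopping time, and likewise with randomization.

**Remark 1.** Halting all living particles at a common $\mathbb F$-stopping time is a coordinated rule. The lines of Kharroubi and Ocello (2024) are adapted to the driving noises of the ancestors. Up to the convention for unstopped particles, they form a class between the two of Definition 1.

### 3.2 Rewards and value functions

For $F:\mathcal N\to\mathbb R_+$, write $F(\nu\mid\mu)=F(\mu+\nu)-F(\mu)$ and $F(y\mid\mu)=F(\delta_y\mid\mu)$.

**Definition 2.** A *reward* is a measurable map $F:\mathcal N\to\mathbb R_+$, normalized by $F(0)=0$, which is increasing and submodular:
$$0\le F(y\mid\mu')\le F(y\mid\mu)\qquad\text{for }y\in\mathcal Y,\ \mu\le\mu'.$$
It may also depend measurably on the path of $\Xi$. On an infinite configuration, $F$ is defined as its supremum over the finite subconfigurations.

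Adding points one at a time shows that $F(\nu\mid\mu)$ is nonincreasing in $\mu$, and that
$$F\Big(\sum_k\nu_k\Big)\le F(\mu)+\sum_kF(\nu_k\mid\mu).\tag{1}$$
If $F$ is a reward, so are $F(\cdot\mid\mu)$ and $F\wedge c$ for $c>0$. The following are rewards:

- $u(\int g\,d\mu)$, where $g\ge0$ and $u$ is concave and nondecreasing with $u(0)=0$, for instance with $g(i,t,x)=\mathrm e^{-\gamma t}g_i(x)$;
- the largest value of $g\ge0$ over the stopped particles;
- the volume of a union of balls centred at the stopped particles;
- the number of distinct ancestors of the stopped particles;
- $1-\prod_{y\in\mu}g(y)$ with $0\le g\le1$, and mixtures of these functions.

Maximizing $1-\prod g$ amounts to minimizing a multiplicative cost. The maximization of a product, considered by Kharroubi and Ocello, is not covered by Definition 2.

The *stopped population* is $Z_\tau=\sum_i\delta_{Y^i_{\tau_i}}$. We denote by $Z^I_\tau$ the same sum restricted to $i\in I$. The two values to be compared are
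$$v=\sup_{\tau\text{ stopping line}}\mathbb E[F(Z_\tau)],\qquad\bar v=\sup_{\tau\text{ coordinated rule}}\mathbb E[F(Z_\tau)].$$

## 4 Comparison of the value functions

### 4.1 Mimicking theorem

Fix a coordinated rule $\tau$. Using a regular conditional law of $\tau_i$, set
$$A^i_t=\mathbb P(\tau_i\le t\mid\mathcal H^i_\infty),\qquad a_i=\mathbb P(\tau_i<\infty\mid\mathcal H^i_\infty),\qquad s_i=\sum_{j\prec i}a_j .$$
Lemma 3 below shows that $s_i+a_i\le1$. Define
$$\theta_i=\inf\{t\ge0:\ A^i_t\ge(2-s_i)U_i\}.\tag{2}$$

**Theorem 1.** *Under Assumption 1, the times (2) generate a randomized stopping line $\rho$ with the following properties.*

1. *For every measurable $g\ge0$, $\ \mathbb E\int g\,dZ_\rho=\frac12\,\mathbb E\int g\,dZ_\tau$.*
2. *For every reward $F$ in the sense of Definition 2,*
$$\mathbb E[F(Z_\tau)]\le8\,\mathbb E[F(Z_\rho)].$$

*In particular, $v\le\bar v\le8v$ for every such reward.*

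The line $\rho$ does not depend on $F$. By the first property, it also respects every upper bound on an expected nonnegative additive stopping cost that $\tau$ respects. The proof is given in Section 6.3.

**Remark 2.** Exact imitation, with $1-s_i$ in place of $2-s_i$, gives no constant. Take a deterministic binary tree, and let $F$ indicate that some particle of generation $n$ is stopped. The planner draws a uniform path to generation $n$. It stops the endpoint and all siblings of particles on the path, and earns $1$. Under exact imitation, each particle of generations $1,\dots,n-1$ stops independently with probability $1/2$. The remaining particles form a critical Galton–Watson process, so the expected reward tends to $0$ as $n\to\infty$.

### 4.2 Construction by one-particle problems

Fix a finite subtree $I$ and admissible times $(\theta_i)_{i\in I}$, with $\theta_i=\infty$ outside $I$. With sums restricted to labels in $I$, define
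$$K_i=\sum_\ell R_{i\ell},\qquad R_i=\begin{cases}\delta_{Y^i_{\theta_i}}&\text{if }\theta_i<\infty,\\K_i&\text{otherwise},\end{cases}\qquad Q_\varnothing=0,\quad Q_{i\ell}=Q_i+\sum_{\ell'>\ell}R_{i\ell'}.\tag{3}$$
Suppose that no strict ancestor of $i$ stops. Then $K_i$ is what the progeny of $i$ delivers if $i$ continues, and $Q_i$ is what the subtrees to the right of its lineage deliver. Both involve only the times $\theta_k$ with $k>i$.

**Theorem 2.** *Suppose that Assumption 1 holds. Let $F$ be a bounded reward, $I$ a finite subtree and $\varepsilon>0$. Going through $I$ in decreasing lexicographic order, choose $\theta_i$ to be $\varepsilon$-optimal for*
$$\sup_\vartheta\ \mathbb E\Big[\mathbf 1_{\{\vartheta<\infty\}}\big(F(Y^i_\vartheta\mid Q_i)-2F(K_i\mid Q_i)\big)\Big],\tag{4}$$
*where $\vartheta$ ranges over the admissible $\mathbb H^i$-stopping times. Then the generated stopping line $\rho$ satisfies*
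$$\sup_{\tau\text{ coordinated rule}}\mathbb E[F(Z^I_\tau)]\le8\,\mathbb E[F(Z_\rho)]+4\varepsilon\,\#I .$$

The left-hand side increases to $\bar v$ as $I\uparrow\mathcal I$. In each problem (4), the unknown is a single stopping time of a single lineage. The proof is given in Section 6.4.

**Remark 3.** The factor $2$ in (4) cannot be replaced by $1$. Consider a path $i_0,\dots,i_n$, where $i_k$ has a childless sibling $j_k<i_k$ for $k\ge1$. Stopping $i_k$ or $j_k$ collects item $k$. Each item counts once, and the items are worth $2\ge p_0>\dots>p_n\ge1$. With factor $1$, exact optimization tells every $i_k$ to stop, and the line earns $p_0\le2$. Stopping all the $j_k$ earns at least $n$.

## 5 Sharpness

### 5.1 The constant and the assumptions

Let $\kappa$ be the supremum of $\bar v/v$ over all branching systems and all rewards with $0<v<\infty$. Call a stopping line *forgetful* if it is generated by times $\theta_i$ that depend only on the particle's own record $\Lambda^i$.

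**Proposition 1.** *In the class of branching systems, the following hold.*

1. *$\kappa\ge(3+\sqrt5)/2$.*
2. *The ratio of $v$ to the value over forgetful lines is unbounded.*
3. *The ratio $\bar v/v$ is unbounded if $F$ is only required to be increasing and subadditive.*

The lower bound exceeds the constant $\mathrm e/(\mathrm e-1)$ for independent agents, so the genealogy does increase the loss. The examples, given in Section 7.1, have finite genealogies and piecewise constant states.

### 5.2 Controlled populations

Let $T$ be a finite subtree whose leaves all belong to generation $n$. Each $i\in T$ receives a noise $\xi_i$ and takes an action $\alpha_i$. Noises and actions take finitely many values, and the noises are independent. The history of $i$ is $H_i=(i,(\xi_j,\alpha_j)_{j\preceq i})$. The objective is
$$\mathbb E\Big[F\Big(\sum_{i\in T,\,|i|=n}\delta_{H_i}\Big)\Big],$$
where $F$ is a reward on configurations of histories. The position of a particle, and whether it exists, can be read from its history. The model therefore allows control of both motion and reproduction.

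A control is *coordinated* if $\alpha_i$ is a function of $(\xi_j)_{|j|\le|i|}$, and *ancestral* if $\alpha_i$ is a function of $(\xi_j)_{j\preceq i}$. Let $\bar w$ and $w$ be the corresponding values. Set
$$c_0=1,\qquad c_{k+1}=1-\mathrm e^{-c_k}.$$
Thus $c_n$ is the probability that a critical Poisson Galton–Watson process reaches generation $n$, and $c_n\sim2/n$.

**Theorem 3.** *In every such problem, $w\ge c_n\bar w$. For each $n$, the constant $c_n$ is the best possible.*

The proof is given in Section 7.2. For $n=1$, the constant is the $1-1/\mathrm e$ of Fujii (2025).

## 6 Proof of the comparison theorems

### 6.1 A maximal inequality

**Lemma 1.** *Let $\mathcal G_1\subset\dots\subset\mathcal G_n$ be $\sigma$-algebras such that $\Xi$ is $\mathcal G_1$-measurable. Let $F$ be a bounded reward and $M$ a random element of $\mathcal N$. Let $\beta_k:\Omega\times\mathcal Y_\partial\to\mathbb R_+$ be bounded and $\mathcal G_k\otimes\mathcal B(\mathcal Y_\partial)$-measurable, with $\beta_k(\partial)=0$. Suppose that*
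$$\mathbb E[F(\zeta\mid M)]\le\mathbb E[\beta_k(\zeta)]\quad\text{for every $\mathcal G_k$-measurable $\zeta$ with values in $\mathcal Y_\partial$}.\tag{5}$$
*Then, for arbitrary random elements $y_1,\dots,y_n$ of $\mathcal Y_\partial$, adapted or not,*
$$\mathbb E\Big[F\Big(\sum_k\delta_{y_k}\Big)\Big]\le2\,\mathbb E[F(M)]+2\sum_k\mathbb E[\beta_k(y_k)].$$

*Proof.* Fix $m\ge1$, and let $\pi_k$ be the conditional law of $y_k$ given $\mathcal G_k$. Draw $y_{k,1},\dots,y_{k,m}$ from $\pi_k$, each by means of a new independent uniform variable. By Fubini's theorem, (5) remains valid when $\zeta$ also depends on these uniform variables.

We build a configuration by examining the pairs $(k,r)$ in lexicographic order, starting from $0$. Let $S_{k,r-1}$ and $S_{k,r}$ be the configurations just before and just after step $(k,r)$. At that step we add $y_{k,r}$ if and only if
$$F(y_{k,r}\mid S_{k,r-1})>2\beta_k(y_{k,r}).$$
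Put $\zeta_{k,r}=y_{k,r}$ if the point is added, and $\zeta_{k,r}=\partial$ otherwise. Let $S$ be the final configuration.

**Step 1.** Summing the increments of $F$ gives $2\sum_{k,r}\beta_k(\zeta_{k,r})\le F(S)$. Each $\zeta_{k,r}$ depends only on $\mathcal G_k$ and on the uniform variables. Hence (1) and (5) give
$$\mathbb E[F(S)]\le\mathbb E[F(M)]+\sum_{k,r}\mathbb E[\beta_k(\zeta_{k,r})]\le\mathbb E[F(M)]+\tfrac12\mathbb E[F(S)].$$
Thus $\mathbb E[F(S)]\le2\,\mathbb E[F(M)]$.

**Step 2.** Set $e_k(y,\mu)=(F(y\mid\mu)-2\beta_k(y))^+$, which is nonincreasing in $\mu$. By (1),
$$F\Big(\sum_k\delta_{y_k}\Big)\le F(S)+2\sum_k\beta_k(y_k)+\sum_ke_k(y_k,S).$$
Condition on $\mathcal G_k$ and on the uniform variables used before step $(k,r)$. Then $S_{k,r-1}$ and $e_k$ are fixed, while $y_k$ and $y_{k,r}$ both have law $\pi_k$. Therefore
$$\mathbb E[e_k(y_k,S)]\le\mathbb E[e_k(y_k,S_{k,r-1})]=\mathbb E[e_k(y_{k,r},S_{k,r-1})]\le\mathbb E[F(S_{k,r})-F(S_{k,r-1})].$$
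Averaging over $r$ and summing over $k$ yields $\sum_k\mathbb E[e_k(y_k,S)]\le\mathbb E[F(S)]/m$. Apply Step 1 and let $m\to\infty$. ∎

### 6.2 Exploration of the tree

Let $F$ be a bounded reward and $I$ a finite subtree. For $i\in I$, let $\theta_i$ be admissible and $\mathcal H^i_\infty\vee\sigma(U_i)$-measurable. Let $\rho$ be the generated family, and use the notation (3). Set
$$\mathcal G_i=\sigma\big(\Xi;\ W^k,U_k:\ k\in I,\ k\le i\big),\qquad I_i=\{k\in I:\ k>i,\ i\not\preceq k\}.$$
Measurability is understood up to null sets.

The configuration $Q_i$ is a function of $(Y^k_{\theta_k})_{k\in I_i}$. Every ancestor of an element of $I_i$ either lies in $I_i$ or is a strict ancestor of $i$. By Assumption 1, $Q_i$ is therefore a function of $\Xi$, $(\Lambda^j)_{j\prec i}$ and $(W^k,U_k)_{k\in I_i}$. The last family is independent of $\mathcal G_i$.

Define $\beta_i(y)$ by integrating $F(y\mid Q_i)$ over that last family. Then $\beta_i$ is a bounded, nonnegative, measurable function of $y$, $\Xi$ and $(\Lambda^j)_{j\prec i}$. It vanishes at $\partial$, and
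$$\mathbb E[F(\zeta\mid Q_i)\mid\mathcal G_i]=\beta_i(\zeta)\quad\text{for every $\mathcal G_i$-measurable $\zeta$}.\tag{6}$$

**Lemma 2.** *We have*
$$\mathbb E[F(Z^I_\rho)]=\sum_{i\in I}\mathbb E[\beta_i(Y^i_{\rho_i})],\tag{7}$$
*and, for every coordinated rule $\tau$,*
$$\mathbb E[F(Z^I_\tau)]\le2\sum_{i\in I}\mathbb E[\beta_i(Y^i_{\theta_i})]+2\sum_{i\in I}\mathbb E[\beta_i(Y^i_{\tau_i})].\tag{8}$$

*Proof.* Add the points of $Z^I_\rho$ in decreasing order of their labels. On $\{\rho_i<\infty\}$, no strict ancestor or strict descendant of $i$ is stopped, so $\sum_{k\in I,\,k>i}\delta_{Y^k_{\rho_k}}=Q_i$. Hence $F(Z^I_\rho)=\sum_iF(Y^i_{\rho_i}\mid Q_i)$. Since $Y^i_{\rho_i}$ is $\mathcal G_i$-measurable, (6) gives (7).

Next let $M=\sum_{i\in I}\delta_{Y^i_{\theta_i}}$. This configuration may contain several particles of the same lineage. We have
$$Q_i\le\sum_{k\in I,\,k>i}\delta_{Y^k_{\theta_k}}\le M.$$
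The first inequality gives $F(M)\le\sum_iF(Y^i_{\theta_i}\mid Q_i)$, and so $\mathbb E[F(M)]\le\sum_i\mathbb E[\beta_i(Y^i_{\theta_i})]$. The second inequality and (6) give (5) for the increasing family $(\mathcal G_i)_{i\in I}$. Lemma 1, applied to $y_i=Y^i_{\tau_i}$, proves (8). ∎

The next lemma expresses that the planner cannot foresee the progeny of a particle.

**Lemma 3.** *For a coordinated rule $\tau$, the process $A^i$ is $\mathbb H^i$-adapted, and*
$$\mathbb P(\tau_j<\infty\mid\mathcal H^i_\infty)=a_j\qquad\text{for }j\preceq i.\tag{9}$$
*Consequently $s_i+a_i\le1$.*

*Proof.* Let $j\preceq i$, and let $\nu$ be the conditional law of $\tau_j$ given $\mathcal H^i_\infty$. By the second part of Assumption 1, $\nu([0,t])$ is $\mathcal H^i_t$-measurable. For $j=i$, this is the first claim.

On $\{t<d_j\}$, no strict descendant of $j$ is born at or immediately after time $t$, or earlier. Hence $\mathbf 1_{\{t<d_j\}}\nu([0,t])$ is $\mathcal H^j_\infty$-measurable. Since $\nu$ is carried by $[b_j,d_j)\cup\{\infty\}$,
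$$\nu([0,\infty))=\sup_{t\in\mathbb Q_+}\mathbf 1_{\{t<d_j\}}\,\nu([0,t]).$$
This variable is thus $\mathcal H^j_\infty$-measurable, and the tower property gives (9). Finally, the events $\{\tau_j<\infty\}$, $j\preceq i$, are disjoint. Summing (9) over $j\preceq i$ gives $s_i+a_i\le1$. ∎

### 6.3 Proof of Theorem 1

**Step 1: the law of the line.** By Lemma 3, $1\le2-s_i\le2$. Given the original system, the times (2) are independent, and the conditional probability of $\{\theta_i\le t\}$ is $A^i_t/(2-s_i)$. In particular $\theta_i$ is admissible.

On $\{b_i\le t\}$ we have $s_i=\sum_{j\prec i}A^j_t$. Hence $\{\theta_i\le t\}\in\mathcal H^i_t\vee\sigma(U_i)$, and $\rho$ is a randomized stopping line.

The conditional probability that $\theta_j=\infty$ for all $j\prec i$ is the telescoping product
$$\prod_{j\prec i}\frac{2-s_j-a_j}{2-s_j}=\frac{2-s_i}{2}.$$
So the conditional probability of $\{\rho_i\le t\}$ is $A^i_t/2$. It follows that, for every nonnegative $\mathcal H^i_\infty\otimes\mathcal B(\mathcal Y_\partial)$-measurable $\phi$ that vanishes at $\partial$,
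$$\mathbb E[\phi(Y^i_{\theta_i})]\le\mathbb E[\phi(Y^i_{\tau_i})]=2\,\mathbb E[\phi(Y^i_{\rho_i})].\tag{10}$$
Taking $\phi=g$ and summing over $i$ proves the first assertion.

**Step 2: comparison.** Let $F$ be bounded and $I$ a finite subtree. Use (8), then (10) with $\phi=\beta_i$, and then (7):
$$\mathbb E[F(Z^I_\tau)]\le4\sum_{i\in I}\mathbb E[\beta_i(Y^i_{\tau_i})]=8\sum_{i\in I}\mathbb E[\beta_i(Y^i_{\rho_i})]=8\,\mathbb E[F(Z^I_\rho)].$$
For a general reward, apply this to $F\wedge c$. Letting $c\uparrow\infty$ and $I\uparrow\mathcal I$ proves the second assertion by monotone convergence.

For almost every fixed value of $(U_i)$, the family $\rho$ is a stopping line. Fubini's theorem gives $\mathbb E[F(Z_\rho)]\le v$, and hence $\bar v\le8v$. ∎

**Remark 4.** If the first assertion is given up, the same proof yields $\kappa\le6.3$. Take $r=3.15$, so that $r-1-\log r>1$. The equation $r(1-z)+\log z=s$ then defines a continuous decreasing function $z:[0,1]\to[1/r,1]$ with $z(0)=1$. Replace (2) by
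$$\theta_i=\inf\{t\ge0:\ 1-z(s_i+A^i_t)/z(s_i)\ge U_i\}.$$
Consider a time interval over which $z(s_i+A^i)$ falls from $z_1$ to $z_2$. The conditional probabilities that $\rho_i$, $\tau_i$ and $\theta_i$ lie in it are, respectively, equal to $z_1-z_2$, equal to $r(z_1-z_2)-\log(z_1/z_2)$, and at most $\log(z_1/z_2)$. The right-hand side of (8) is therefore at most $2r$ times that of (7).

### 6.4 Proof of Theorem 2

We use Section 6.2, now with times $\theta_i$ that are $\mathcal H^i_\infty$-measurable. All sums run over $I$. Set
$$C_i=\mathbb E[F(K_i\mid Q_i)\mid\mathcal H^i_\infty],\qquad D_i=\mathbf 1_{\{\theta_i<\infty\}}\big(\beta_i(Y^i_{\theta_i})-C_i\big).$$

**Step 1: decomposition of the value.** By (6), $\mathbb E[F(R_i\mid Q_i)\mid\mathcal H^i_\infty]=C_i+D_i$. By (3), we have the telescoping identity $F(K_i\mid Q_i)=\sum_\ell F(R_{i\ell}\mid Q_{i\ell})$. Induction from the leaves, together with $R_\varnothing=Z_\rho$, gives
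$$C_i=\sum_{k\succ i}\mathbb E[D_k\mid\mathcal H^i_\infty],\qquad V:=\mathbb E[F(Z_\rho)]=\sum_k\mathbb E[D_k].\tag{11}$$

**Step 2: optimality in the large filtration.** For an admissible time $\vartheta$, put
$$\Gamma_i(\vartheta)=\mathbf 1_{\{\vartheta<\infty\}}\big(\beta_i(Y^i_\vartheta)-2C_i\big).$$
When $\vartheta$ is an $\mathbb H^i$-stopping time, $\mathbb E[\Gamma_i(\vartheta)]$ is the objective in (4).

Now let $\vartheta$ be an admissible $\mathbb F$-stopping time. By Assumption 1, its conditional distribution function given $\mathcal H^i_\infty$ is $\mathbb H^i$-adapted. Its conditional quantiles $\vartheta^u$ are therefore $\mathbb H^i$-stopping times, admissible for almost every $u\in(0,1)$. The random function $\Gamma_i$ is $\mathcal H^i_\infty$-measurable, so
$$\mathbb E[\Gamma_i(\vartheta)]=\int_0^1\mathbb E[\Gamma_i(\vartheta^u)]\,du\le\mathbb E[\Gamma_i(\theta_i)]+\varepsilon.\tag{12}$$

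**Step 3: the first sum in (8).** We have $\Gamma_i(\theta_i)=2D_i-\beta_i(Y^i_{\theta_i})$. Taking $\vartheta=\infty$ in (12) and summing gives
$$\sum_i\mathbb E[\beta_i(Y^i_{\theta_i})]\le2V+\varepsilon\,\#I.$$

**Step 4: the second sum in (8).** Fix a coordinated rule $\tau$, and let $B_i=\bigcup_{j\prec i}\{\tau_j<\infty\}$. Since $B_i\cap\{b_i\le t\}\in\mathcal F_t$, the time equal to $\theta_i$ on $B_i$ and to $\tau_i$ elsewhere is an admissible $\mathbb F$-stopping time. Moreover $\tau_i=\infty$ on $B_i$. Hence (12) gives
$$\mathbb E[\Gamma_i(\tau_i)]\le\mathbb E[\mathbf 1_{B_i^c}\Gamma_i(\theta_i)]+\varepsilon\le2\,\mathbb E[\mathbf 1_{B_i^c}D_i]+\varepsilon.$$
On the other hand, (11) and (9) give
$$\sum_i\mathbb E[\mathbf 1_{\{\tau_i<\infty\}}C_i]=\sum_i\sum_{k\succ i}\mathbb E[a_iD_k]=\sum_k\sum_{i\prec k}\mathbb E[\mathbf 1_{\{\tau_i<\infty\}}D_k]=\sum_k\mathbb E[\mathbf 1_{B_k}D_k].$$
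Since $\beta_i(Y^i_{\tau_i})=\Gamma_i(\tau_i)+2\,\mathbf 1_{\{\tau_i<\infty\}}C_i$, we obtain
$$\sum_i\mathbb E[\beta_i(Y^i_{\tau_i})]\le2V+\varepsilon\,\#I.$$
Inserting the bounds of Steps 3 and 4 in (8) completes the proof. ∎

## 7 Proof of the sharpness results

### 7.1 Proof of Proposition 1

The examples have a deterministic finite genealogy and no environment. Some particles are *collectors*. A collector never dies, and its state includes a finite *menu* of items. From a fixed time after all births, it displays these items in a fixed order, for one unit of time each. Stopping it collects the item on display. The other particles live for one unit of time, keep a constant state and collect nothing.

Assumption 1 holds with the natural filtration. The planner can choose each collector's item as a function of all the states. Under a stopping line, this choice depends only on the states along the collector's lineage. Unless stated otherwise, $F$ is the number of distinct items collected.

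*Proof of 1.* **Step 1: reduction to percolation.** Let $\mathcal C$ be the cluster of the root for independent bond percolation on a finite subtree $T$. Let $\chi$ be a random element of $\mathcal C\cup\{\partial\}$, possibly using extra randomness, with $\mathbb P(\chi\ne\partial)>0$. Set
$$\Sigma=\sum_{i\in T}\mathbf 1_{\{i\in\mathcal C\}}\,\mathbb P(\chi=i\mid i\in\mathcal C).$$
We claim that
$$\kappa\ge\frac{\mathbb P(\chi\ne\partial)}{\mathbb E[1-\mathrm e^{-\Sigma}]}.\tag{13}$$

Take independent copies $(\mathcal C_x,\chi_x,\Sigma_x)$, indexed by items $x=1,\dots,m$. The state of $i\in T$ is $\{x:i\in\mathcal C_x\}$. In addition to its children in $T$, particle $i$ gives birth to $n_i=\lfloor m\,\mathbb P(\chi=i)\rfloor$ collectors. Each of them keeps each item of its mother's state in its menu, independently with probability $\eta\in(0,1)$. Sparse random menus are used in the same way by Fujii (2025, Proposition 3.3).

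The planner assigns item $x$ to particle $\chi_x$. Any extra randomness in this choice can be removed by averaging. Let $m_i$ be the number of items assigned to $i$. The collectors of $i$ take turns, each collecting a remaining assigned item if its menu contains one. For $r\le m_i\wedge n_i$, the $r$-th collector fails with probability at most $(1-\eta)^{m_i-r+1}$. These probabilities sum to at most $1/\eta$. By the law of large numbers,
$$\bar v\ge\sum_{i\in T}\big(\mathbb E[m_i\wedge n_i]-1/\eta\big)=m\,\mathbb P(\chi\ne\partial)-o(m).$$

Now fix a stopping line. Given the percolations, the collectors act independently. Let $p_{j,x}$ be the conditional probability that collector $j$ collects $x$, and put $P_x=\sum_jp_{j,x}$. Since $p_{j,x}\le\eta$, item $x$ is collected with conditional probability at most
$$1-\mathrm e^{-P_x/(1-\eta)}\le\frac{1-\mathrm e^{-P_x}}{1-\eta}\le\frac{1-\mathrm e^{-\Sigma_x}+\mathrm e^{-\Sigma_x}(P_x-\Sigma_x)}{1-\eta}.$$
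Both inequalities follow from concavity.

If $j$ is a collector of $i$, then $p_{j,x}$ is $\mathcal H^i_\infty$-measurable and vanishes unless $i\in\mathcal C_x$. On that event,
$$\mathbb E[\mathrm e^{-\Sigma_x}\mid\mathcal H^i_\infty]=\gamma_i:=\mathbb E[\mathrm e^{-\Sigma}\mid i\in\mathcal C].$$
Using $\sum_xp_{j,x}\le1$, we obtain
$$\sum_x\mathbb E[\mathrm e^{-\Sigma_x}P_x]\le\sum_in_i\gamma_i\le m\sum_i\mathbb P(\chi=i)\gamma_i=m\,\mathbb E[\Sigma\,\mathrm e^{-\Sigma}].$$
Thus $v\le m\,\mathbb E[1-\mathrm e^{-\Sigma}]/(1-\eta)$. Letting $m\to\infty$ and then $\eta\to0$ proves (13).

**Step 2: choice of the percolation.** On the binary tree, open each edge with probability $p=(1-\varepsilon)/2$. Let $h(u)=1-(1-pu)^2$, with iterates $h^k$. For $u\in(0,1]$, let $\Phi(u)$ be the decreasing limit of $h^k(u)/(2p)^k$. Iterating the identity
$$\frac1{h(u)}=\frac1{2pu}+\frac1{4-2pu}$$
gives $h^k(u)\le4/(k+4)$ and
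$$\frac\varepsilon{\Phi(u)}=\frac\varepsilon u+\varepsilon\sum_{k\ge0}\frac{(1-\varepsilon)^{k+1}}{4-2p\,h^k(u)}=\frac\varepsilon u+\frac14+o(1)\tag{14}$$
as $\varepsilon\to0$, uniformly in $u$. In particular $\Phi>0$.

Put $\lambda=\varepsilon\Phi(1)$. Fix $k_0\le k_1$ and cut the tree at height $k_1+1$. For $k\le k_1$, the cluster has height exactly $k$ with probability
$$h^k(1)-h^{k+1}(1)\ge\varepsilon h^k(1)\ge\lambda(2p)^k.$$
Choose a highest vertex of the cluster uniformly. By symmetry, each vertex of generation $k\le k_1$ is chosen with probability at least $\lambda p^k$. Discarding the choice with a suitable probability, we obtain $\chi$ such that $\mathbb P(\chi=i\mid i\in\mathcal C)$ equals $\lambda$ for $k_0\le|i|\le k_1$ and vanishes otherwise. Then
$$\mathbb P(\chi\ne\partial)=\lambda\sum_{k=k_0}^{k_1}(2p)^k,\qquad\mathbb E[1-\mathrm e^{-\Sigma}]\le h^{k_0}(u_\varepsilon).$$
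Here $u_\varepsilon=1-\mathbb E[\mathrm e^{-\lambda\#\mathcal C_\infty}]$, where $\mathcal C_\infty$ is the cluster of the root in the infinite binary tree. Letting $k_1\to\infty$ and then $k_0\to\infty$ in (13) gives $\kappa\ge\Phi(1)/\Phi(u_\varepsilon)$.

**Step 3: the limit $\varepsilon\to0$.** Decomposing at the root gives $1-u_\varepsilon=\mathrm e^{-\lambda}(1-h(u_\varepsilon))$, that is,
$$(\mathrm e^\lambda-1)(1-u_\varepsilon)=\varepsilon u_\varepsilon+p^2u_\varepsilon^2.$$
By (14), $\lambda\sim4\varepsilon^2$. It follows that $u_\varepsilon/(4\varepsilon)$ converges to the positive root $z$ of $z+z^2=1$. Using (14) again,
$$\frac{\Phi(1)}{\Phi(u_\varepsilon)}\longrightarrow1+\frac1z=\frac{3+\sqrt5}2.$$

*Proof of 2.* The state of the root is a uniform $k$-element subset $B$ of $\{1,\dots,m\}$. The root has $k^2$ collectors. Collector $j$ has menu $B\cup\{x_j\}$, where, given $B$, the $x_j$ are independent and uniform outside $B$. A stopping line can collect every $x_j$, and its value tends to $k^2$ as $m\to\infty$.

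Given only the menu of $j$, the item $x_j$ is uniform in that menu. A forgetful line therefore earns at most $k+k^2/(k+1)\le2k$.

*Proof of 3.* The root has $n$ collectors. Collector $j$ draws an independent uniform $\xi_j\in\{1,\dots,n\}$, and its menu is $\{x\in\{1,\dots,n\}^n:x_j=\xi_j\}$. Let $F$ be the largest multiplicity of a collected item. This function is increasing and subadditive. The planner makes every collector take $(\xi_1,\dots,\xi_n)$ and earns $n$.

Under a stopping line, two collectors $j\ne j'$ take the same item with probability at most $1/n$, because the choice of $j$ prescribes the value of $\xi_{j'}$. Counting ordered pairs gives $\mathbb E[F(F-1)]\le n-1$. Hence $v\le1+\sqrt n$. ∎

### 7.2 Proof of Theorem 3

**Step 1: the inequality.** Let $(H_i)$ be the histories under a coordinated control. Define $(\tilde H_i)$ as follows. The variable $\tilde H_\varnothing$ has the law of $H_\varnothing$. Given the earlier generations, the children $j$ of each $i$ draw their histories independently from the kernels $\mathbb P(H_j\in\cdot\mid H_i=\cdot)$, evaluated at $\tilde H_i$.

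Since $\xi_j$ is independent of $H_i$, this family is produced by a randomized ancestral control. Its value is at most $w$, by averaging over the randomization.

Let $Z_i$ and $\tilde Z_i$ be the configurations of leaf histories below $i$ in the two families. We prove by induction on $k$ that
$$\mathbb E[F(\tilde Z_i)\mid\tilde H_i=\mathbf h]\ge c_k\,\mathbb E[F(Z_i)\mid H_i=\mathbf h]\tag{15}$$
for $|i|=n-k$, every history $\mathbf h$ of positive probability, and every reward $F$. The case $k=0$ is trivial.

For $k\ge1$, work under the conditional laws in (15). The history of a child $j$ determines that of $i$. The induction hypothesis, applied to $F(\cdot\mid\mu)$, therefore gives
$$\mathbb E[F(\tilde Z_j\mid\mu)]\ge c_{k-1}\,\mathbb E[F(Z_j\mid\mu)]\qquad\text{for every }\mu.$$

We now use the Poisson clocks of Calinescu et al. (2007). Let $\Pi$ be an independent process that starts from $0$ and, for each child $j$, receives independent copies of $\tilde Z_j$ at rate $1$. Since $F$ grows at most linearly, $\psi(t)=\mathbb E[F(\Pi_t)]$ is differentiable. By (1),
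$$\psi'(t)=\sum_j\mathbb E[F(\tilde Z_j\mid\Pi_t)]\ge c_{k-1}\sum_j\mathbb E[F(Z_j\mid\Pi_t)]\ge c_{k-1}\big(\mathbb E[F(Z_i)]-\psi(t)\big).$$
Hence $\psi(1)\ge(1-\mathrm e^{-c_{k-1}})\,\mathbb E[F(Z_i)]=c_k\,\mathbb E[F(Z_i)]$.

For i.i.d. configurations $\nu_1,\nu_2,\dots$, the sequence $r\mapsto\mathbb E[F(\mu+\nu_1+\dots+\nu_r)]$ is concave by submodularity. By Jensen's inequality, replacing a Poisson number of copies with mean $1$ by exactly one copy does not decrease the expected reward. Doing this for each child in turn gives $\psi(1)\le\mathbb E[F(\tilde Z_i)]$. This proves (15), and the case $k=n$ gives $w\ge c_n\bar w$.

**Step 2: optimality of the constant.** Fix $\eta\in(0,1)$ and an integer $q>1/\eta$. Take the $q$-ary tree of height $n$. Each particle other than the root receives a menu $\xi_i\subset\{1,\dots,q\}$, which contains each letter independently with probability $\eta$. It then chooses a letter $\alpha_i$. A path *spells* the word formed by its chosen letters if each of them belongs to the corresponding menu. Let $F$ count the distinct words spelled by paths from generation $1$ to the leaves.

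Under a coordinated control, siblings take turns. Each chooses a letter of its menu that no earlier sibling has successfully taken, if there is one. As in Section 7.1, the expected number of failures in a group of siblings is at most $1/\eta$. Paths without a failure spell distinct words. Since the groups are independent, $\bar w\ge(q-1/\eta)^n$.

Now fix an ancestral control, and set $c^\eta_0=1$ and $c^\eta_k=1-\exp(-c^\eta_{k-1}/(1-\eta))$. Let $|i|=n-k$, and condition on $(\xi_j)_{j\preceq i}$. We claim that the expected number of words of length $k$ spelled strictly below $i$ is at most $q^kc^\eta_k$. For $k=0$ there is only the empty word.

For $k\ge1$, let $p_{j,x}$ be the conditional probability that a path from the child $j$ to a leaf spells the word $x$. Then $p_{j,x}\le\eta$, and these events are independent for distinct children. Given also $\xi_j$, the first letter is fixed, so the induction hypothesis gives $\sum_xp_{j,x}\le q^{k-1}c^\eta_{k-1}$. By Jensen's inequality over the $q^k$ words,
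$$\sum_x\Big(1-\prod_j(1-p_{j,x})\Big)\le\sum_x\Big(1-\exp\Big(-\frac{\sum_jp_{j,x}}{1-\eta}\Big)\Big)\le q^kc^\eta_k.$$
This proves the claim. Thus $w/\bar w\le c^\eta_n\,(1-1/(\eta q))^{-n}$. The right-hand side tends to $c_n$ when $q\to\infty$ and then $\eta\to0$. ∎

## References

Agrawal, S., Ding, Y., Saberi, A., and Ye, Y. (2012). Price of correlations in stochastic optimization. *Oper. Res.*, 60.

Alaei, S. (2014). Bayesian combinatorial auctions: expanding single buyer mechanisms to many buyers. *SIAM J. Comput.*, 43.

Benjamini, I., Pemantle, R., and Peres, Y. (1995). Martin capacity for Markov chains. *Ann. Probab.*, 23.

Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. (2007). Maximizing a submodular set function subject to a matroid constraint. *Proceedings of IPCO*.

Chakrabarti, A. and Kale, S. (2015). Submodular maximization meets streaming: matchings, matroids, and more. *Math. Program.*, 154.

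Chauvin, B. (1991). Product martingales and stopping lines for branching Brownian motion. *Ann. Probab.*, 19.

Claisse, J. (2018). Optimal control of branching diffusion processes: a finite horizon problem. *Ann. Appl. Probab.*, 28.

de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer.

Fitzsimmons, P. J. and Salisbury, T. S. (1989). Capacity and energy for multiparameter Markov processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 25.

Fujii, K. (2025). The power of mediators: price of anarchy and stability in Bayesian games with submodular social welfare. arXiv:2506.02655.

Garg, N., Konjevod, G., and Ravi, R. (2000). A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms*, 37.

Ikeda, N., Nagasawa, M., and Watanabe, S. (1968). Branching Markov processes I. *J. Math. Kyoto Univ.*, 8.

Kharroubi, I. and Ocello, A. (2024). Optimal stopping of branching diffusion processes. arXiv:2401.12811.

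Lyons, R. (1992). Random walks, capacity and percolation on trees. *Ann. Probab.*, 20.

Nikolakaki, S. M., Ene, A., and Terzi, E. (2021). An efficient framework for balancing submodularity and cost. *Proceedings of KDD*; arXiv:2002.07782.

Nisio, M. (1985). Stochastic control related to branching diffusion processes. *J. Math. Kyoto Univ.*, 25.

Ocello, A. (2026). Controlled interacting branching diffusion processes: relaxed formulation in the mean-field regime. arXiv:2304.07064, revised version.

Skorokhod, A. V. (1964). Branching diffusion processes. *Theory Probab. Appl.*, 9.

Üstünel, A. S. (1981). Construction of branching diffusion processes and their optimal stochastic control. *Appl. Math. Optim.*, 7.
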